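# Tight Precision Requirements of Margin Hyperplane Classifiers under Arbitrary Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sakr, Kim and Shanbhag gave input and weight precisions that suffice for a fixed-point margin classifier to reproduce floating-point decisions, either always or with high probability. We determine the precisions that are necessary and sufficient in the worst case. Suppose that weights and inputs in $[-1,1]^D$ are encoded separately, and that the label is the sign of one integer dot product of length $LD$, where $L\ge1$ need not be an integer. For margin $\mu$ and mismatch probability $p$, let $\ell=\log_2(\sqrt{D\min\{D,\ln(1/p)\}}/\mu)$. Up to $O(\log(L\ell)+\log\log D)$ bits, each operand needs $\ell/L$ bits, the two together need $(1+1/L)\ell$ bits, and these amounts suffice. Necessity holds whenever $D$ and $\ln(1/p)$ exceed a constant times $\log^2(D/\mu)$, which includes zero mismatch. It covers all nonlinear and randomized encoders, and assumes only that the sign of the output is correct. It follows that a wider datapath can lower the precision by up to a half, but cannot lower the leading-order number of full adders.

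**Index Terms**—Fixed-point, precision, margin, mismatch probability, converse bounds.

## I. Introduction

A margin hyperplane classifier computes one dot product and keeps its sign. On an embedded platform, the cost of doing so depends on the number of multipliers and on the word lengths of their operands. A designer needs to know how short these words can be before decisions start to change.

Many techniques shorten them. Stochastic rounding [3] and binarization [4] are effective in practice. Product-aware rounding [5] cancels errors by using knowledge of the other operand. Splitting each operand into slices [6] allows very short words, but the partial results must be scaled and combined.

The analytical approach of Sakr, Kim and Shanbhag [1] gives two guarantees for coordinatewise rounding. Their geometric lower bound (GLB) gives precisions that preserve every decision outside the margin. Their probabilistic upper bound (PUB) controls the mismatch probability under a uniform noise model, and has a Chernoff-type refinement [1], [2]. Both are sufficient conditions, and they leave several questions open. Can another number representation do better? How far can input precision be traded for weight precision? What is the smallest mismatch probability that a given datapath can attain?

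The corresponding questions about *storage* are well understood [7]–[9]. Those results allow an arbitrary decoder, so their lower bounds count bits and do not capture the constraint of an integer dot product. In signal processing, noise shaping is known to trade redundancy for resolution [10], [11], with a real linear map applied to the code afterwards. Dither computing [12] makes a related trade for products of bit streams. We use noise shaping for sufficiency. Most of our work goes into necessity.

### A. Contributions

We characterize the feasible input and weight precisions $(B_X,B_F)$ as a function of dimension, margin, datapath width and mismatch probability. Up to the additive terms and in the range stated in the abstract, they are given by

$$\min(B_X,B_F)\ge \ell/L,\qquad B_X+B_F\ge(1+1/L)\,\ell. \tag{1}$$

The main result is the converse, Theorem 3. For the sum, counting bits gives only $2\ell/L$. Lower bounds for estimating inner products do not apply either, because a classifier's output may be far from the inner product as long as its sign is right. Our proof uses the reverse Minkowski theorem [13] to exploit the integrality of the output. Table I compares the results.

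| | Zero mismatch | Mismatch $p>e^{-D}$ | Converse |
|---|---|---|---|
| GLB and PUB [1] | $\log_2D$ | $\frac12\log_2(D/p)$ | none |
| Chernoff refinement [1], [2] | – | $\frac12\log_2(D\ln\frac1p)$ | none |
| This paper | $\frac{L+1}{2L}\log_2D$ | $\frac{L+1}{4L}\log_2(D\ln\frac1p)$ | all encoders, if $\ln\frac1p\ge C\log_2^2D$ |

TABLE I: Leading term of the worst-case precision for $B_X=B_F$ and unit margin. The earlier bounds have $L=1$.

Section II sets up the problem. Section III states the precision bounds, and Section IV derives their consequences for complexity. Section V concludes. The main proofs are in the appendices.

## II. Background

### A. The Classification Problem

The floating-point classifier outputs the sign of $\mathbf w^T\mathbf x$. As in [1], we scale so that $\mathbf w,\mathbf x\in[-1,1]^D$. A bias takes one extra coordinate. An input is outside the margin if $|\mathbf w^T\mathbf x|\ge\mu$, and [1] takes $\mu=1$. The GLB of [1, Theorem 1] reads

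$$2^{-B_X}\|\mathbf w_-\|\sqrt{D-1}+2^{-B_F}\|\mathbf x\|\sqrt D<1, \tag{2}$$

where $\mathbf w_-$ omits the bias. In the worst case, (2) requires about $\log_2D$ bits for each operand, however precise the other one is.

### B. Fixed-Point Realizations

A $B$-bit word is an integer in $[-2^{B-1},2^{B-1})$. A *realization* consists of measurable encoders $f,g:[-1,1]^D\to\mathbb Z^N$, with $N\ge D$, whose entries are $B_F$-bit and $B_X$-bit words respectively. Its decision is

$$\hat y=+1\ \text{ if } f(\mathbf w)^Tg(\mathbf x)\ge0,\qquad \hat y=-1\ \text{ otherwise.}$$

The encoders may share randomness. Neither sees the other's argument, since otherwise it could compute the label itself. The realization has *mismatch $p$ at margin $\mu$* if it errs with probability at most $p$ on every pair with $|\mathbf w^T\mathbf x|\ge\mu$. The linear classifier of [1] is the case where $N=D$ and both encoders round each coordinate.

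We write

$$L=\frac ND,\qquad k=\min\Big\{D,\ln\frac1p\Big\},\qquad \ell=\log_2\frac{\sqrt{Dk}}{\mu},\qquad \xi=\log_2\big(L(\ell+\log_2D)\big),$$

and assume $\ell\ge2$. The *precision region* of level $\lambda$ is

$$\mathcal R(\lambda)=\{(B_X,B_F):\ \min(B_X,B_F)\ge\lambda/L,\ \ B_X+B_F\ge(1+1/L)\lambda\}.$$

Unmarked vector norms are Euclidean, and entropies are in nats. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants.

## III. Classifier Precision

### A. Geometric Lower Bounds

The first result preserves every decision outside the margin. Let $c_L=7+\frac12\log_2L$.

**Theorem 1** (Geometric Lower Bound for Any Width)**.** *Let $\lambda\ge2$ and $(B_X-c_L,B_F-c_L)\in\mathcal R(\lambda)$. There are explicit deterministic encoders such that, for all $\mathbf w,\mathbf x\in[-1,1]^D$,*

$$\big|2^{6-B_X-B_F}f(\mathbf w)^Tg(\mathbf x)-\mathbf w^T\mathbf x\big|<2^{-\lambda}D. \tag{3}$$

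*In particular, they have mismatch zero at margin $2^{-\lambda}D$.*

*Proof.* See Appendix A. □

For $L=1$ the encoders simply round, and Theorem 1 is the worst case of (2) up to a constant. For $L>1$ there is a wide trade-off, since one input bit can be exchanged for one weight bit along the whole segment from $(\lambda/L,\lambda)$ to $(\lambda,\lambda/L)$. Products of quantization errors, which [1] neglects, are included in (3).

### B. Probabilistic Upper Bounds

Randomizing the encoders gives a mismatch bound that needs no noise model.

**Theorem 2** (Probabilistic Upper Bound for Any Width)**.** *Let $\lambda\ge2$ and $(B_X-c_L-1,B_F-c_L-1)\in\mathcal R(\lambda)$. There are independently randomized encoders such that, for every $\mathbf w$ and every distribution of the input $\mathbf X$, the mismatch probability satisfies*

$$p_m\le\mathbb E\exp\Big(-\frac{4^{\lambda}(\mathbf w^T\mathbf X)^2}{24\lambda D}\Big). \tag{4}$$

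*Proof.* See Appendix A. □

Both theorems apply to a classifier with a non-linear input map $\phi$, on replacing $\mathbf x$ by $\phi(\mathbf x)$ and $D$ by its dimension.

### C. Converse Bounds

We now show that no encoders do substantially better.

**Theorem 3** (Necessary Precision)**.** *There is a constant $C$ with the following property. If $k\ge C\log_2^2(D/\mu)$, then every realization with mismatch $p$ at margin $\mu$ satisfies*

$$(B_X,B_F)\in\mathcal R(\ell-C\xi).$$

*Proof.* See Appendices B and C. □

The proof locates an unknown weight vector by halving a ball around it about $\ell$ times, which reveals about $D\ell$ bits. It shows that nearly all of this information can be charged to drops in the dimension of the affine span of the remaining weight codes. Each unit drop accounts for at most about $B_X+B_F-\ell$ bits, and there are at most $N$ of them. Hence $N(B_X+B_F-\ell)$ is at least about $D\ell$.

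**Corollary 3.1** (Minimum Precision)**.** *Mismatch $p$ at margin $\mu$ is attainable if $(B_X-C\xi,B_F-C\xi)\in\mathcal R(\ell)$. Under the hypothesis of Theorem 3, condition (1) is therefore necessary and sufficient up to $O(\xi)$ bits.*

*Proof.* If $k=D$, use Theorem 1 with $\lambda=\ell$. Otherwise use Theorem 2 with $\lambda=\ell+\log_2\ell+3$. Outside the margin, the exponent in (4) then has magnitude at least $4^{\lambda-\ell}k/(24\lambda)\ge k$. □

To interpret this, fix $L$ and define the effective precision

$$B_{\rm eff}=\min\Big\{LB_X,\ LB_F,\ \frac{L}{L+1}(B_X+B_F)\Big\}.$$

Up to factors polynomial in $B_{\rm eff}+\log D$, the best value of $\ln(1/p)$ is $4^{B_{\rm eff}}\mu^2/D$, as this quantity ranges from $\log^2(D/\mu)$ to $D$. Once it exceeds a constant times $D$, mismatch can be eliminated. The geometric and probabilistic requirements are thus parts of one curve.

The same characterization holds for $\|\mathbf w\|,\|\mathbf x\|\le1$ and margin $\gamma$, with $\mu=\gamma D$, provided $N\ge D+2\lceil D/\ell\rceil$. Necessity follows by scaling the cube into the ball. Sufficiency follows from Lemma 2 of Appendix C with $n=\lceil D/\ell\rceil$, which raises $\ell$ and $\ell/L$ by $O(\log\ell)$. For zero mismatch the level is then $\log_2(1/\gamma)$, without the factor $\sqrt D$ of (2).

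## IV. Complexity in Fixed-Point

### A. Computational and Representational Costs

In the cost model of [1], the multipliers use $NB_XB_F$ full adders and the operands occupy $N(B_X+B_F)$ bits.

**Corollary 3.2** (Minimum Costs)**.** *Under the hypothesis of Theorem 3, let $\ell'=\max\{0,\ell-3C\log_2(\ell+\log_2D)\}$. For every width $N\ge D$,*

$$NB_XB_F\ge D\ell'^2,\qquad N(B_X+B_F)\ge2D\ell'.$$

*Proof.* Both bounds are immediate if $L>\ell^2$ or $\ell'=0$. Otherwise Theorem 3 gives $(B_X,B_F)\in\mathcal R(\ell')$, and the second bound follows. Expanding $(B_X-\ell'/L)(B_F-\ell'/L)\ge0$ gives $B_XB_F\ge(\ell'/L)(B_X+B_F-\ell'/L)\ge\ell'^2/L$. □

When $\ell\gg\log\log D$, which includes unit margin, both bounds are attained to leading order at $L=1$.

Theorem 3 also limits binarization. It gives $L(\ell+\log_2D)\ge2^{(\ell-B_X-B_F)/C}$. At unit margin, words of constant length therefore require $N\ge D^{1+\Omega(1)}$ multipliers, whereas counting bits requires only order $D\log D$.

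### B. Discussion on Scope of Analysis

The characterization is a worst-case one, and a particular dataset may need fewer bits. It concerns one accumulator followed by a sign, so it does not cover sliced arithmetic [6] or kernel output maps. The cost of the encoders is not counted, although one encoded input can serve any number of classifiers. The constants are not optimized, and the gains in Table I are asymptotic.

## V. Conclusion

We have determined, up to $O(\xi)$ bits, the input and weight precisions with which an integer dot product can reproduce the decisions of a margin classifier. One region describes both zero and small mismatch probability, and the converse holds for every encoding.

Two cases remain open. Our converse does not cover $\min\{D,\ln(1/p)\}<C\log_2^2(D/\mu)$, which includes constant $p$. It also does not determine the coefficient of $\log L$, which would give the exact width needed by binarized classifiers.

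## Appendix A: Proofs of the Geometric and Probabilistic Bounds

The construction applies the idea of beta-encoder noise shaping [10] to both operands. Steps 1–3 prove Theorem 1, and Step 4 proves Theorem 2.

**Step 1: Move rounding errors into the spare words.** Let $m=N-D$, and let $\alpha,\beta\ge2$ be integers with $\alpha D\le\beta m$. Define $\Theta\in\mathbb R^{D\times m}$ by $\Theta_{ij}=2^{\beta(j-1)-\alpha i}$ when the exponent is negative, and $\Theta_{ij}=0$ otherwise. Its row and column sums are at most $\frac12(1+\frac14+\cdots)=\frac23$. We also allow $\alpha=\beta=0$ with $\Theta=0$. Put

$$G=[\,I\ \ \Theta\,],\qquad \mathcal K=\{e\in\mathbb R^N:\ \|Ge\|_\infty\le2^{-\alpha},\ \|e\|_\infty\le2^\beta\}.$$

We claim that every translate of $\mathcal K$ contains an integer point. For $\alpha=0$, rounding gives one.

Otherwise, let the center be $(y,y')\in\mathbb R^D\times\mathbb R^m$, and set

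$$\tau=y+\Theta(y'-\lfloor y'\rfloor),\qquad t_i=\lfloor2^\alpha\operatorname{frac}(\tau_i)\rfloor,\qquad W=\sum_{i=1}^Dt_i2^{\alpha(i-1)}<2^{\beta m}.$$

Let $u\in\mathbb Z^m$ list the base-$2^\beta$ digits of $W$, least significant first. Then $(\Theta u)_i\equiv2^{-\alpha i}W\pmod 1$. The fractional parts of this number and of $\tau_i$ both lie in $[t_i2^{-\alpha},(t_i+1)2^{-\alpha})$. So some $z\in\mathbb Z^D$ has $\|z+\Theta u-\tau\|_\infty\le2^{-\alpha}$.

The error $e=(z,\lfloor y'\rfloor+u)-(y,y')$ satisfies $Ge=z+\Theta u-\tau$. Its last $m$ entries have magnitude at most $2^\beta$. Its first $D$ entries therefore have magnitude at most $2^{-\alpha}+\frac232^\beta\le2^\beta$. This proves the claim.

**Step 2: Choose the parameters.** Pick $b_X,b_F\in[\lambda/L,\lambda]$ with sum $(1+1/L)\lambda$, such that $b_X\le B_X-c_L$ and $b_F\le B_F-c_L$. For each operand, take $\alpha=\beta=0$ if $\lambda-b<2$. Otherwise $L>1$, and we take

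$$\alpha=\lfloor\lambda-b\rfloor,\qquad\beta=\max\{2,\lceil\alpha/(L-1)\rceil\}.$$

Since $(\lambda-b_X)+(\lambda-b_F)=(L-1)\lambda/L$, these choices give

$$B+\alpha\ge\lambda+c_L-2,\qquad \beta\le\lambda/L+2\le B-5,\qquad\beta_X+\beta_F\le\lambda/L+4. \tag{5}$$

**Step 3: Encode.** Let $M_X=2^{B_X-3}$ and $M_F=2^{B_F-3}$. We have $G_FG_X^T=I+\Theta_F\Theta_X^T$, and the second term has row sums at most $4/9$. Hence $\tilde{\mathbf w}=(G_FG_X^T)^{-1}\mathbf w$ exists and $\|\tilde{\mathbf w}\|_\infty\le9/5$. By Step 1, choose integer vectors

$$f=M_FG_X^T\tilde{\mathbf w}+e_F,\qquad g=M_XG_F^T\mathbf x+e_X,\qquad e_F\in\mathcal K_F,\ \ e_X\in\mathcal K_X.$$

By (5), their entries fit the word lengths, even if the errors are doubled. Expanding the product gives

$$\frac{f^Tg}{M_FM_X}-\mathbf w^T\mathbf x=\frac{\tilde{\mathbf w}^TG_Xe_X}{M_X}+\frac{\mathbf x^TG_Fe_F}{M_F}+\frac{e_F^Te_X}{M_FM_X}. \tag{6}$$

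By (5), the three terms have magnitude at most $\frac9{20}$, $\frac14$ and $\frac1{16}$ times $2^{-\lambda}D$. This proves (3). □

**Step 4: Randomize.** Every $y\in\mathbb R^N$ lies in the convex hull of the integer points of $y+2\mathcal K$. If not, some $\theta$ has $\theta^T(z-y)<0$ for all these points $z$. But if $e$ maximizes $\theta^Te$ over $\mathcal K$, an integer point of $y+e+\mathcal K$ violates this inequality.

We can therefore choose $e_F\in2\mathcal K_F$ and $e_X\in2\mathcal K_X$ independently and with mean zero. Then (6) has mean zero and magnitude at most $2^{1-\lambda}D$.

Split the coordinates into blocks with sizes between $\lambda$ and $3\lambda$, using a single block if $D<\lambda$. Give a block of size $n$ exactly $\lfloor Ln\rfloor$ words, and set unused words to zero. For each block, $\lambda/L$ rises by at most one, which the extra bit in the hypothesis covers.

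Encode the blocks independently. Their errors have mean zero and magnitude at most $2^{1-\lambda}n$, and $\sum n^2\le3\lambda D$. Hoeffding's inequality gives (4) for each fixed input. Averaging over $\mathbf X$ finishes the proof. □

## Appendix B: A Splitting Lemma for Integer Vectors

The next lemma says that if weak dependence cannot make two integer vectors strongly correlated, then they carry their information in nearly complementary directions. It is related to results on constant submatrices of low-rank integer matrices [14]. Its first two steps play the role of a regular $M$-ellipsoid [15].

Call a coupling of two random vectors *$\kappa$-weak* if its density with respect to the product law has second moment at most $e^\kappa$ under that law. Put $\nu=20(\log_2N+2)$.

**Lemma 1** (Splitting)**.** *Let $U,V$ be random vectors in $\mathbb Z^N$ with $\|U\|\le M_1$, $\|V\|\le M_2$ and $M=M_1M_2\ge1$. Let $0<\kappa\le N$ and $0<\epsilon\le1$. Suppose that every $\kappa$-weak coupling satisfies*

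$$\mathbb E[U^TV]-(\mathbb EU)^T\mathbb EV\le Q.$$

*Let $E$ be the span of the differences of points in the support of $U$, and put*

$$q=\max\Big\{1,\frac{8\nu^2Q}{\epsilon^3\sqrt{\kappa N}}\Big\},\qquad J=11+5\epsilon N\ln(\nu^2M).$$

*Then there is a subspace $E'\subseteq E$, of some codimension $m$ in $E$, such that*

$$H(U\bmod E')\le J+m\ln q,\qquad H(\Pi_{E'}V)\le J,$$

*where $\Pi_{E'}$ is the orthogonal projection onto $E'$.*

We use two groups of published facts.

*Gaussian channels* [16], [17]. For bounded $Y$ and an independent standard Gaussian $Z$, let $\mathcal I(Y)=I(Y;Y+Z)$ and $S(Y)=\mathbb E\operatorname{Cov}(Y\mid Y+Z)$. Then $0\preceq S(Y)\preceq I$ and, for symmetric $K$,

$$\tfrac12\operatorname{tr}S(Y)\le\mathcal I(Y)\le\tfrac12\mathbb E\|Y\|^2,\qquad \frac{d}{dt}\mathcal I(e^{tK}Y)\Big|_{t=0}=\operatorname{tr}(KS(Y)). \tag{7}$$

By direct differentiation, the Jacobian of $\hat Y(y)=\mathbb E[Y\mid Y+Z=y]$ is the conditional covariance.

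*Lattices.* Let $\vartheta(\Gamma)=\sum_{y\in\Gamma}e^{-\|y\|^2}$ for a lattice $\Gamma$ of rank at most $N$. After rescaling, the reverse Minkowski theorem [13] states that $\vartheta(\Gamma)\le3/2$ if every sublattice of each rank $i$ has determinant at least $\nu^i$. Also, $\vartheta(q^{-1}\Gamma)\le q^{\operatorname{rank}\Gamma}\vartheta(\Gamma)$ for $q\ge1$ [18].

*Proof of Lemma 1.* Let $q_0=q/\nu^2$ and $J_0=2+\epsilon N\ln(\nu^2M)$. Steps 1 and 2 find an invertible matrix $A$ with

$$\mathcal I(AU)+\mathcal I(A^{-T}V/q_0)\le J_0. \tag{8}$$

**Step 1: Balance the two channels.** For invertible $A$ and $r\ge q_0$, let

$$\Phi(A,r)=\mathcal I(AU)+\mathcal I(A^{-T}V/r)+\epsilon N\ln(r/q_0).$$

Taking $A=I/M_1$ and $r=\max(q_0,M)$ shows that $\inf\Phi\le J_0-1$.

For $\delta>0$, let $(A,r)$ minimize $\Phi+\delta(\|A\|_F^2+\|A^{-1}\|_F^2)$. A minimizer exists because the sublevel sets are compact. As $\delta\to0$, the minimum tends to $\inf\Phi$, so the penalty at the minimizer tends to zero.

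Write $S_U=S(AU)$ and $S_V=S(A^{-T}V/r)$. Differentiating along $e^{tK}A$ and using (7) gives $S_U-S_V\to0$. If $r>q_0$, differentiating in $\ln r$ also gives $\operatorname{tr}S_V=\epsilon N$. To prove (8), it suffices to rule out $r>q_0$ for small $\delta$.

**Step 2: Build a weak coupling.** Suppose $r>q_0$, and let $\rho=\frac\epsilon2\sqrt{\kappa/N}\le\epsilon/2$. Let $Z,Z'$ be standard Gaussian vectors with coordinatewise correlation $\rho$. Take independent copies $U_1,V_1$ of $U,V$, independent of $(Z,Z')$.

Draw $U_2$ from the posterior of $U$ given the observation $AU_1+Z$. Separately, draw $V_2$ from the posterior of $V$ given $A^{-T}V_1/r+Z'$. Then $(U_2,V_2)$ is a coupling of $U$ and $V$. It arises from $(Z,Z')$ through independent channels. By data processing for the $\chi^2$ divergence, its density has second moment at most $(1-\rho^2)^{-N}\le e^\kappa$.

With $Y=AU$ and $Y_1=AU_1$, define

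$$h(Z)=\mathbb E[AU_2\mid Z]-\mathbb EY=\mathbb E[\hat Y(Y_1+Z)-Y_1\mid Z].$$

Then $\mathbb Eh=0$. Jensen's inequality gives $\mathbb E\|h\|^2\le\operatorname{tr}S_U$, and Gaussian integration by parts gives $\mathbb E[h(Z)Z^T]=S_U$. Define $h'(Z')$ in the same way from $A^{-T}V/r$.

In the Hermite expansion of $\mathbb E[h^Th']$, the term of degree $i$ carries the factor $\rho^i$. We keep degree one and bound the rest by Cauchy–Schwarz:

$$\frac Qr\ge\mathbb E[h^Th']\ge\rho\operatorname{tr}(S_US_V)-\rho^2\sqrt{\operatorname{tr}S_U\operatorname{tr}S_V}\ge\frac{\rho\epsilon^2N}2-o(1).$$

The last step uses $\operatorname{tr}S_V^2\ge(\operatorname{tr}S_V)^2/N$ and $\rho\le\epsilon/2$. But the definition of $q$ gives $Q/r\le\rho\epsilon^2N/4$. This is a contradiction for small $\delta$, so (8) holds.

**Step 3: Pass from information to entropy.** Suppose $\mathcal I(Y)\le J_0$, and let $\Pi$ be an orthogonal projection such that differences of values of $\Pi Y$ lie in a lattice $\Gamma$. Let $Y'$ be a conditionally independent copy of $Y$ given $Y+Z$. Then

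$$H(\Pi Y\mid Y+Z)=H(\Pi Y\mid Y+Z,Y')\le H(\Pi(Y-Y'))\le\mathbb E\|Y-Y'\|^2+\ln\vartheta(\Gamma),$$

where the last step is Gibbs' inequality. By (7), $\mathbb E\|Y-Y'\|^2=2\operatorname{tr}S(Y)\le4J_0$. Hence

$$H(\Pi Y)\le5J_0+\ln\vartheta(\Gamma). \tag{9}$$

**Step 4: Cut the lattice.** Let $\Lambda\subseteq A\mathbb Z^N$ be generated by the differences of values of $AU$. As in the canonical filtration (see [13]), choose a sublattice $\Lambda'$ minimizing $(q_0\nu)^{\operatorname{rank}\Lambda'}\det\Lambda'$, with $\det\{0\}=1$. It is primitive. Set $E'=A^{-1}\operatorname{span}\Lambda'$.

Let $\Gamma_1$ be the projection of $\Lambda$ orthogonally to $\Lambda'$. It has rank $m$. Comparing $\Lambda'$ with the preimage of a rank-$i$ sublattice of $\Gamma_1$ shows that this sublattice has determinant at least $(q_0\nu)^{-i}$. So $q\Gamma_1$ satisfies the reverse Minkowski hypothesis, and $\vartheta(\Gamma_1)\le\frac32q^m$.

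Because $V$ is integral, the projection of $A^{-T}V/q_0$ onto $\operatorname{span}\Lambda'$ lies in $\Gamma_2=q_0^{-1}(\Lambda')^*$, where the star denotes the dual lattice. A primitive rank-$i$ sublattice $\Gamma$ of $(\Lambda')^*$ has determinant $\det(\Lambda'\cap\Gamma^\perp)/\det\Lambda'$. By minimality, this is at least $(q_0\nu)^i$. So $\vartheta(\Gamma_2)\le\frac32$.

Applying (9) to the two projections proves the lemma. □

## Appendix C: Proof of the Converse Bound

We first transfer the problem to a Euclidean ball, using a two-sided form of Kashin's representation [19].

**Lemma 2** (From the Ball to the Cube)**.** *Let $1\le n<D/2$ and $K^2=C\ln(eD/n)/n$. There are measurable maps $\varphi,\psi$ from the unit ball of $\mathbb R^{D-2n}$ to $[-1,1]^D$ with $\varphi(\mathbf w)^T\psi(\mathbf x)=\mathbf w^T\mathbf x/K^2$.*

*Proof.* By the Garnaev–Gluskin theorem [20], with probability greater than $1/2$ a random $n$-dimensional subspace of $\mathbb R^D$ is within sup-norm distance $K$ of every unit vector. So two mutually orthogonal subspaces $E_1,E_2$ have this property. Identify $\mathbb R^{D-2n}$ with $(E_1+E_2)^\perp$. Put $\varphi(\mathbf w)=(\mathbf w-y_1)/K$ and $\psi(\mathbf x)=(\mathbf x-y_2)/K$, where $y_i\in E_i$ are the approximating vectors of least norm. □

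We now prove Theorem 3 in six steps. We may take $p=e^{-k}$. We may also assume that $\ell$ exceeds a large constant, since otherwise the claim is trivial.

**Step 1: Fix the scales.** Lemma 2 with $n=\lceil D/\ell\rceil$ gives encoders, still called $f$ and $g$, on the unit ball of $\mathbb R^{d+5}$. They have mismatch $p$ at margin $\gamma$, where

$$d=D-2n-5=D(1-O(1/\ell)),\qquad\gamma=\ell^2\mu/D\le\ell^22^{-\ell}.$$

Extend $g$ by zero outside the ball. The product of the norm bounds on $f$ and $g$ is at most $M=N2^{B_X+B_F}$. Put

$$s^2=\frac d\ell,\qquad\rho^2=\frac k{8d},\qquad\kappa=\Big(\frac{\rho s}{384}\Big)^2,\qquad\sigma=\frac{\gamma}{4\sqrt\kappa},\qquad T=\Big\lfloor\log_2\frac1{16\sigma\sqrt d}\Big\rfloor.$$

Then $\rho\le1/2$, $\sigma\rho s=96\gamma$, and $\kappa$ is a constant times $k/\ell$. Also $\ell-O(\log\ell)\le T\le\ell$. Since $\ell$ and $\log_2(1/\gamma)$ are at most $\log_2(D/\mu)$, the hypothesis on $k$ gives

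$$s^2\ge10^9,\qquad e^{-\kappa/2}\le\gamma,\qquad(8T/\gamma+1)e^{-k}\le e^{-k/2}. \tag{10}$$

**Step 2: Correct signs force small outputs near the margin.** Let $u,v$ be unit vectors in $\mathbb R^4$, and let $a,b\in\mathbb R^d$ with $\|a\|\le1/2$. For $1\le j\le T$, set

$$\mathbf w(a)=\big(\tfrac u2,\ \tfrac12,\ a\big),\qquad\mathbf x_j(a,b,t)=\big(\tfrac v2,\ 2t-2^{j+1}\sigma a^Tb,\ 2^j\sigma b\big).$$

Their inner product is $t+u^Tv/4$. Let $F_j(a,b,t)$ be the fixed-point output on this pair. Both vectors lie in the unit ball when $\|b\|\le4\sqrt d$ and $|t|\le4\gamma$.

Fix such $a,b$ and $t\in[-4\gamma,-\gamma]$. Let $\bar F(r)$ be the mean of $F_j$ over the encoders' randomness and over uniform $u,v$ with $u^Tv=r$. We expand in spherical harmonics, a device used for communication bounds in [21]. The Funk–Hecke formula on the 3-sphere and Cauchy–Schwarz give

$$\bar F(r)=\sum_{i\ge0}c_iP_i(r),\qquad\sum_i|c_i|\le M,\qquad P_i(\cos\theta)=\frac{\sin((i+1)\theta)}{(i+1)\sin\theta}.$$

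Differentiating and using $|P_i|\le1$ gives $|P_i'(r)|\le1/(1-|r|)$. So $\bar F$ is $2M$-Lipschitz on $[0,1/2]$.

At $r=20\gamma$ the true inner product is at least $\gamma$, so $\bar F(20\gamma)\ge-pM$. At $r=0$ it is at most $-\gamma$, so the positive part $F_j^+$ has mean at most $pM$. For $u\perp v$ we conclude that

$$\mathbb E|F_j|=2\mathbb EF_j^+-\bar F(0)\le3pM+40\gamma M\le43\gamma M.$$

From now on $u\perp v$ and $b$ is standard Gaussian. Since $\Pr(\|b\|>4\sqrt d)\le e^{-k}$, averaging over $b$ as well gives $\mathbb E|F_j|\le44\gamma M$.

Say that an *error* occurs if $\mathbf x_j$ is in the unit ball, $|t|\ge\gamma$, and the decision is wrong. Given $u,v$ and the encoders' randomness, call $a$ *good* if

$$\sum_{j}\int_{-1}^1\Pr\nolimits_b(\text{error})\,dt\le8Tp,\qquad\sum_j\frac1\gamma\int_{-4\gamma}^{-\gamma}\mathbb E_b|F_j|\,dt\le528T\gamma M. \tag{11}$$

By Markov's inequality, each condition fails with probability at most $1/4$. Fix $u,v$ and the randomness so that good points fill at least half the volume of the ball $\|a\|\le1/2$. Write $U(a)=f(\mathbf w(a))$.

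**Step 3: Query a small ball.** Let $\mathcal S$ be a set of good points, of positive volume, within distance $2^{-j}$ of a point $c$ with $\|c\|\le1/2$. Write $\tilde a=2^j(a-c)$, so that $\|\tilde a\|\le1$ on $\mathcal S$. Let $\tau$ be uniform on $[2\gamma,3\gamma]$ and independent of $b$. Denote the law of $(b,\tau)$ by $P$, and put

$$V=g(\mathbf x_j(c,b,-\tau)).$$

For each $a\in\mathcal S$, this input equals $\mathbf x_j(a,b,t_a)$ with $t_a=\sigma\tilde a^Tb-\tau$. Given $b$, the variable $t_a$ has density at most $1/\gamma$. Hence (11) applies, no matter how $c$ was chosen.

Let $\mathcal F_a$ be the event that an error occurs for $a$ or that $\|b\|>4\sqrt d$. By (10) and (11),

$$P(\mathcal F_a)\le e^{-k/2}. \tag{12}$$

Also $|\sigma\tilde a^Tb|\le\gamma$, and so $t_a\in[-4\gamma,-\gamma]$, except with probability $2e^{-8\kappa}$. Therefore

$$P(U(a)^TV>0)\le e^{-2\kappa},\qquad\mathbb E|U(a)^TV|\le529T\gamma M. \tag{13}$$

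**Step 4: Split.** Let $U=U(a)$ for $a$ uniform on $\mathcal S$. By (13) and Cauchy–Schwarz, any $\kappa$-weak coupling has $U^TV>0$ with probability at most $e^{-\kappa/2}\le\gamma$. It therefore has $\mathbb E[U^TV]\le\gamma M$. The second part of (13) bounds $|(\mathbb EU)^T\mathbb EV|$. So Lemma 1 applies with

$$Q=530T\gamma M,\qquad\epsilon=\frac{10^{-8}s^2}{N\ln(\nu^2M)},\qquad J\le10^{-7}s^2.$$

Let $\mathcal S'\subseteq\mathcal S$ be the set on which $U$ lies in its most likely coset of $E'$, and let $V'=\Pi_{E'}V$. Then

$$\operatorname{vol}\mathcal S'\ge e^{-J}q^{-m}\operatorname{vol}\mathcal S,\qquad H(V')\le J. \tag{14}$$

For $a,a'\in\mathcal S'$, the difference $(U(a')-U(a))^TV$ is a function of $V'$.

**Step 5: Halve the radius.** We claim that $\mathcal S'$ contains at most $32e^{s^2}$ points whose rescalings $\tilde a$ are pairwise at least $1/2$ apart. The reason is that $V'$ has too little entropy to compare more points reliably.

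For $z\in\mathbb R^d$, let $P_z$ be the law of $(b,\tau)$ when $b\sim\mathcal N(\rho z,(1-\rho^2)I)$ and $\tau$ is unchanged. Let $\Psi(z)$ be the relative entropy of the law of $V'$ under $P$ with respect to its law under $P_z$.

For standard Gaussian $z$ and $h\ge0$, Borell's reverse hypercontractive inequality [22] states that

$$\mathbb E_z\ln\mathbb E_{P_z}h(b)\ge(1-\rho^2)^{-1}\ln\mathbb E_P\,h(b)^{1-\rho^2}.$$

(See [23] for its use in converse bounds.) Apply it to $h(b)=\Pr(V'=y\mid b)$, which satisfies $h^{1-\rho^2}\ge h$. Averaging over $y$ with weights $P(V'=y)$ gives

$$\mathbb E_z\Psi(z)\le\frac{\rho^2}{1-\rho^2}H(V')\le2\rho^2J.$$

We also have $\mathbb E_z\mathbb E_P(dP_z/dP)^2=(1-\rho^2)^{-d}\le e^{k/4}$. By the inequalities of Markov and Chebyshev, the set

$$\Omega_a=\big\{z:\ \Psi(z)\le16\rho^2J,\ \ \mathbb E_P(dP_z/dP)^2\le8e^{k/4},\ \ |\tilde a^Tz|\le2\big\}$$

has Gaussian measure at least $1/2$. On this set $\Psi<\kappa/4$. Moreover, by (12) and Cauchy–Schwarz, $P_z(\mathcal F_{a'})\le3e^{-k/8}$ for every $a'\in\mathcal S$.

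We now use the translation argument from Talagrand's proof of the dual Sudakov inequality [24]. By Cauchy–Schwarz, $\Omega_a+s\tilde a$ has Gaussian measure at least $e^{-s^2}/4$. If the claim fails, more than $4e^{s^2}$ of the separated points have $\|\tilde a\|^2$ in one interval of length $1/8$. Two of their translates must meet, so

$$z+s\tilde a=z'+s\tilde a'\qquad\text{for some }z\in\Omega_a,\ z'\in\Omega_{a'}.$$

For these two points,

$$\tilde a'^T(\tilde a'-\tilde a)=\tfrac12\big(\|\tilde a'-\tilde a\|^2+\|\tilde a'\|^2-\|\tilde a\|^2\big)\ge\tfrac1{16}.$$

Thus $\tilde a^Tz\le2$ and $\tilde a'^Tz\ge s/16-2$. Under $P_z$, the Gaussian variables $\sigma\tilde a^Tb$ and $\sigma\tilde a'^Tb$ have variances at most $\sigma^2$. Their means are at most $\gamma/2$ and at least $11\gamma/2$, respectively. Hence $t_a\le-\gamma$ and $t_{a'}\ge\gamma$, except with probability $2e^{-2\kappa}$.

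If neither $\mathcal F_a$ nor $\mathcal F_{a'}$ occurs as well, then $U(a)^TV<0\le U(a')^TV$. So the event $\mathcal A=\{(U(a')-U(a))^TV>0\}$ satisfies

$$P_z(\mathcal A^c)\le2e^{-2\kappa}+6e^{-k/8}\le e^{-\kappa}.$$

Exchanging the two points gives $P_{z'}(\mathcal A)\le e^{-\kappa}$.

The event $\mathcal A$ is determined by $V'$, and one of $\mathcal A,\mathcal A^c$ has $P$-probability at least $1/2$. Data processing gives $\max\{\Psi(z),\Psi(z')\}\ge\kappa/2-\ln2>\kappa/4$. This contradiction proves the claim.

A maximal separated set now covers $\mathcal S'$ by at most $32e^{s^2}$ balls of radius $2^{-j-1}$, centered in $\mathcal S'$. By (14), the part of $\mathcal S'$ in one of these balls has volume at least $e^{-2s^2}q^{-m}\operatorname{vol}\mathcal S$. On that part, the differences of $U$ lie in $E'$.

**Step 6: Iterate.** Start from the set of all good points, with $c=0$, and apply Steps 3–5 for $j=1,\dots,T$. The spans of the differences of $U$ are nested, so the codimensions $m$ sum to at most $N$. The final set lies in a ball of radius $2^{-T-1}$. Comparing volumes gives

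$$2^{-Td}\ge\tfrac12e^{-2Ts^2}q^{-N}.$$

Since $Ts^2\le d$, it follows that

$$N\log_2q\ge(T-4)d=D(\ell-O(\log\ell)). \tag{15}$$

In particular $q>1$, so $q=8\nu^2Q/(\epsilon^3\sqrt{\kappa N})$.

To bound the sum of the precisions, we may assume $B_X+B_F\le2\ell$. Then $\log\nu$ and $\log(1/\epsilon)$ are $O(\xi)$. Also

$$\frac Q{\sqrt{\kappa N}}=O(\ell^{7/2}\sqrt L)\;2^{B_X+B_F-\ell}.$$

Substituting in (15) yields $B_X+B_F\ge(1+1/L)\ell-O(\xi)$.

For the individual bounds, start instead from the largest set of good points on which $U$ is constant. It fills at least a fraction $2^{-NB_F-1}$ of the ball. At every stage (14) holds with $E'=\{0\}$, $m=0$ and $J=0$. The same volume comparison gives $NB_F\ge(T-4)d$, that is, $B_F\ge(\ell-O(\log\ell))/L$. The definition of a realization is symmetric in weights and inputs, so the same bound holds for $B_X$. This proves Theorem 3. □
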